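# Estimating Global Inconsistency Locally in Randomly Signed Peer-to-Peer Theories over Large Vocabularies

Claude

*Autonomous unpublished manuscript*

## Abstract

In a peer-to-peer inference system, no peer sees the global theory. We consider random systems whose clauses are independent, have bounded length and uniformly random signs, and are drawn from large, possibly overlapping vocabularies. Each variable has a bounded expected number of occurrences. The number of peers and the acquaintance graph are arbitrary. Our main result is that the minimum number of violated clauses is local. For $n$ variables, it equals a fixed linear combination of counts of small tree-shaped subformulas, up to $\varepsilon n$ and with probability $1-O(1/n)$. The coefficients do not depend on the network. The proof gives a variational formula that holds uniformly over networks, and shows that its linear relaxation is asymptotically exact. As an application, networks that load all variables equally have asymptotically the same inconsistency per variable as a uniform random formula.

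## 1. Introduction

In the peer-to-peer inference systems of Adjiman, Chatalic, Goasdoué, Rousset, and Simon (2006), each peer holds propositional clauses and shares some variables with its acquaintances. The meaning of the system is given by the union of the local theories, which is stored nowhere. Theories written independently may contradict one another. The basic measure of such a conflict is the least number of clauses that must be deleted to restore consistency.

Adjiman et al. test their algorithm on random theories placed on a small-world graph. They assess their hardest instances by comparison with uniform random formulas, and warn that the clustering of variables inside peers may spoil the comparison. This raises two questions. How does inconsistency depend on the network? Can the peers evaluate it without a global view?

The usual routes to a local answer are closed. At high clause density one cannot rely on decay of correlations, and an expanding network cannot be cut into small pieces. Locality also fails for worst-case formulas (Yoshida, 2011).

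Our main contribution is a locality theorem for independent, randomly signed clauses over large vocabularies. It holds at every bounded density and on every topology. Each variable computes a number from its neighbourhood of bounded radius in the actual formula. With high probability, the average of these numbers is within $\varepsilon$ of the inconsistency per variable. The same rule serves all networks, so nobody needs to know how the formula was generated.

A second contribution justifies the comparison with uniform formulas, for this measure and for equally loaded variables. In particular, for clauses of a single length $k\ge3$, a linear number of violations appears exactly above the random $k$-SAT threshold.

These results are asymptotic in the vocabulary size, and we give no explicit value for the size required. They concern errors of order $\varepsilon n$ and do not decide exact satisfiability.

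Section 2 defines the model and states the main theorem. Section 3 proves the variational formula. Section 4 derives a message-based algorithm from it and proves the main theorem. Section 5 treats equally loaded networks. Section 6 discusses earlier work, and Section 7 concludes.

## 2. Inconsistency in Random Peer-to-peer Inference Systems

### 2.1 Networks

**Definition 1 (Network)** *A* network *on a set $V$ of $n$ variables is a finite family of* templates *$e=(A_1,\dots,A_{k_e})$ with rates $\lambda_e\ge0$. The sets $A_j\subseteq V$ are called* vocabularies. *Its random formula $\Phi$ contains $\mathrm{Poisson}(\lambda_e)$ clauses of template $e$. The $j$th literal of such a clause is uniform among the $2|A_j|$ literals over $A_j$. All choices are independent.*

The *scope* of a clause is its tuple $s=(v_1,\dots,v_\ell)$ of variables. Let $\lambda(s)$ be the expected number of clauses with scope $s$. The *load* of a variable is its expected number of occurrences.

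A *$(k,D,N)$-network* has clause lengths in $[2,k]$, loads at most $D$, and vocabularies of size at least $N$. We assume $D\ge1$. There is no restriction on the number of vocabularies or on their overlaps.

### 2.2 The Estimation Problem

Let $\mathrm{opt}(\Phi)$ be the least number of clauses violated by an assignment. We estimate it from the following statistics, which ignore signs.

**Definition 2 (Tree pattern)** *A* tree pattern *$F$ is a finite list of ordered clause slots, with a partition of their positions into classes, such that the incidence multigraph of slots and classes is a tree. An* occurrence *of $F$ assigns distinct clauses of the right lengths to the slots, so that positions in one class hold the same variable. We write $\#F(\Phi)$ for the number of occurrences. The pattern with one class and no slot has $n$ occurrences.*

**Theorem 1** *For all $k$, $D$ and $\varepsilon>0$ there are numbers $N$ and $B$, and finitely many tree patterns $F$ with real coefficients $a_F$, such that every $(k,D,N)$-network satisfies*
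$$\Big|\mathbb E\,\mathrm{opt}(\Phi)-\sum_Fa_F\,\mathbb E\,\#F(\Phi)\Big|\le\varepsilon n$$
*and*
$$\mathbb P\Big(\Big|\mathrm{opt}(\Phi)-\sum_Fa_F\,\#F(\Phi)\Big|>2\varepsilon n\Big)\le B/n .$$

Choose a root class in each pattern and charge each occurrence to its root variable. The estimator then becomes a sum over variables of terms computed within a bounded distance.

### 2.3 Example

Give each peer $P$ its own set $A_P$ of $N$ variables. Local 2-clauses have template $(A_P,A_P)$. Mappings between acquaintances $P,Q$ have templates $(A_P,A_Q)$ and $(A_P,A_Q,A_P\cup A_Q)$. With rates proportional to $N$, this is a Poisson version of the benchmark of Adjiman et al. Theorem 1 covers all acquaintance graphs of bounded degree, even when the peers far outnumber the variables of one peer.

## 3. A Variational Formula

Fix $k$, $D$, $\beta>0$ and $0<\theta<1$. Constants in $O(\cdot)$ may depend on them. A further parameter $L\ge2$ will be large. We write $o(1)$ for a bound, uniform over networks, that tends to zero when first $N\to\infty$ and then $L\to\infty$. We write $o(n)$ for $n\cdot o(1)$, and $\operatorname{av}$ for a uniform average.

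### 3.1 Notations

**Nested averages.** Let $\theta=m_1<\dots<m_L=1$ be equally spaced. Put $m_{L+1}=1$ and $c=1-e^{-\beta}$. A *chain* is a random sequence of $L$ steps with countable state spaces, and $\mathbb E_l$ denotes expectation given its first $l$ steps. Define
$$\Delta_LZ=Z,\qquad \Delta_{l-1}Z=\frac1{m_l}\log\mathbb E_{l-1}e^{m_l\Delta_lZ}.$$
To *tilt* the chain by $Z$ is to multiply its $l$th transition by $e^{m_l(\Delta_lZ-\Delta_{l-1}Z)}$, for every $l$. We use three elementary facts.

- **(N1)** $\Delta_l$ is monotone, 1-Lipschitz in the supremum norm, and additive over independent chains.
- **(N2)** $\Delta_l(Z+Z')-\Delta_lZ$ is the nested average of $Z'$ in the chain tilted by $Z$.
- **(N3)** By summation by parts, the log-density of a run of consecutive tilted steps is a linear combination of the $\Delta_lZ$ whose coefficients have absolute sum at most 2.

Differentiating along a segment and using (N2) and (N3) gives $\mathbb E|\Delta_lZ-\Delta_lZ'|=O(\mathbb E|Z-Z'|)$ whenever $Z,Z'=O(1)$.

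**Systems.** A *source* is a chain together with a random variable $z\in[0,1]$. A *request* on $v$ consists of a uniformly chosen literal of $v$ and an independent copy of a source. Its factor is $1-cz\mathbf 1\{\text{the literal is false}\}$. The factor of a clause is $1-c\mathbf 1\{\text{the clause is violated}\}$.

A *system* consists of independent Poisson families of clauses and requests, sometimes with an extra request. We allow variables to be *switched off*, meaning that both their literals count as true.

A system defines a chain. Step 1 reveals the list of constraints. Each step $l$ reveals the $l$th step of every source. Step $L$ also draws a uniform assignment. If $Y$ is the logarithm of the product of all factors, the *cost* is $C=-\Delta_0Y$. From now on, expectations and nested averages in a system refer to its chain tilted by $Y$.

Without requests, $C=-\theta^{-1}\log\mathbb E_\Phi\mathsf Z^\theta$, where $\mathsf Z$ is the average over assignments of $e^{-\beta\cdot\text{violations}}$. We have $0\le-\log\mathsf Z-\beta\,\mathrm{opt}\le n\log2$. One clause lowers $\log\mathsf Z$ by at most $\beta$, so the exponential bound for Poisson martingales gives $0\le-\mathbb E_\Phi\log\mathsf Z-C\le\theta\beta^2Dn$. Hence
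$$|C/\beta-\mathbb E\,\mathrm{opt}(\Phi)|\le n\,(\beta^{-1}\log2+\theta\beta D).\tag{1}$$

**Trees.** Consider a random plane tree with its root at level 0 and its leaves at level $L$. The root has one child. A vertex at level $1\le l<L$ has $d\ge1$ children with probability $\big|\binom{m_l/m_{l+1}}{d}\big|$. Let $w$ be its law and $|T|$ the number of leaves of a tree $T$.

Let $\mathbb E_T$ refer to the chain run along $T$, with conditionally independent continuations at each branching. Let $\mathcal T_b$ be the set of trees that do not branch at levels $\le b$, and let $w_b=w(\cdot\mid\mathcal T_b)$. Note that $w(\mathcal T_b)=\theta/m_{b+1}\ge\theta$. Backward induction with the binomial series gives, for $u\in[0,1]$,
$$1-e^{m_{b+1}\Delta_b\log(1-cu)}=\sum_{T\in\mathcal T_b}w_b(T)c^{|T|}\,\mathbb E_T\Big[\prod_{\text{leaves}}u\ \Big|\ \text{first $b$ steps}\Big].\tag{2}$$

Put $\langle f\rangle=\theta^{-1}\sum_Tw(T)c^{|T|}f(T)$. We identify a source with the function $z(T)=\mathbb E_T\prod_{\text{leaves}}z$. The set $\mathcal S$ of these functions is convex and closed under products. We give it the distance $\langle|z-z'|\rangle$.

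For a literal $i$ of a system, let $X_i$ indicate that $i$ is false, and let $X_i^T=\prod_{\text{leaves}}X_i$. For $A\subseteq V$, let $R_A$ be the average of $X_i^T$ over the literals of $A$. Put $r_A(T)=\mathbb E_TR_A$ and $r_v=r_{\{v\}}$. These functions belong to $\mathcal S$, since the random literal can be drawn at step 1.

By (N2) and (2) with $b=0$, the derivative of $C$ with respect to a Poisson rate is
$$\Big\langle\mathbb E_T\prod_jR_{A_j}\Big\rangle\ \text{ for a template},\qquad\langle r_vz\rangle\ \text{ for $z$-requests on $v$}.\tag{3}$$
Likewise, if one extra $z$-request on $v$ raises the cost by $x$, then $\langle r_vz\rangle=(1-e^{-\theta x})/\theta$. Suppose the costs of two systems agree within $\eta$, both as they stand and with any one extra request on $v$. Taking $z=r_v$ and $z=r'_v$ yields
$$\langle(r_v-r'_v)^2\rangle\le4\eta.\tag{4}$$

**One variable.** Requests with sources $z$ and rates $\mu_z$ have *intensity* $\omega=\sum\mu_zz$. For a single variable with these requests, let $\psi(\omega)$ be the cost and let $y[\omega]=r_v$. Interpolating the rates shows that $\psi$ depends only on $\omega$ and is 1-Lipschitz. The same holds with an extra request. By (4), $y[\omega]$ is then well defined and Hölder continuous. Put
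$$\psi^*(y)=\sup_\omega\big(\langle y\omega\rangle-\psi(\omega)\big)\in[0,\infty].$$

**Baths.** We use a finite set $\mathcal Z$ of sources depending only on $L,\beta,\theta$. It consists of a $1/L$-net of $\mathcal S$ and the test sources listed in the proof of Lemma 3. A *bath* puts $z$-requests on $v$ at rate $\mu_{v,z}>0$, for all $v\in V$ and $z\in\mathcal Z$. Let $K_{v,z}$ be their number. Differentiating the Poisson weights gives $\mathbb EK_{v,z}\le\mu_{v,z}$ and
$$\nabla_\mu^2C=\theta^{-1}\big(\operatorname{diag}(\mathbb EK/\mu^2)-\operatorname{Cov}(K/\mu)\big).\tag{5}$$

Put $\bar K_{A,z}=\operatorname{av}_{v\in A}K_{v,z}/\mu_{v,z}$. We call $A$ *calm* if $\operatorname{Var}\bar K_{A,z}\le L^{-2}$ and $|A|\mu_{v,z}\ge L$ for all $z\in\mathcal Z$ and $v\in A$.

### 3.2 The Formula

For use in Section 4, we let each variable $v$ of the network carry requests of intensity $\omega_v^0$ and total rate at most 1. For $y\in\mathcal S^V$ define
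$$\xi(y)=\sum_s\lambda(s)\prod_jy_{v_j}+\sum_v\omega_v^0y_v,\qquad J(y)=\langle\xi(y)\rangle-\sum_v\psi^*(y_v).$$
Let $H=\sup_yJ(y)$. Taking $y=0$ shows that $H\ge0$.

**Theorem 2** *The cost of a $(k,D,N)$-network with such requests is $H+o(n)$.*

The proof uses two facts established in Section 3.3. The function $\psi$ is convex (Lemma 1). Every calm $A$ satisfies $\langle\mathbb E_T|R_A-r_A|\rangle=o(1)$ (Lemma 3).

Proof: Put $\kappa=(L|\mathcal Z|)^{-2}$. A bath with rates $O(\kappa)$ changes the cost by $o(n)$.

**Lower bound.** Fix $y$ with $J(y)$ finite. Let $C(t,\mu)$ be the cost after multiplying the original rates by $t\in[0,1]$ and adding a bath $\mu$. For $\gamma>0$ put
$$\Psi(t,\mu)=C(t,\mu)-\sum_{v,z}\mu_{v,z}\langle y_vz\rangle-t\langle\xi(y)\rangle+\gamma nt+\kappa\sum_{v,z}(\mu_{v,z}-\log\mu_{v,z}).$$
At $t=0$ the variables are independent, so the first two terms total at least $-\sum_v\psi^*(y_v)$. As $C$ increases with $t$, the last term forces $\Psi$ to attain its minimum.

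At a minimum, (3) gives
$$\langle(r_v-y_v)z\rangle=\kappa(1/\mu_{v,z}-1)\ge-\kappa.$$
In particular $\mu_{v,z}\ge\theta\kappa/2$. The Hessian of $\Psi$ in $\mu$ is positive semidefinite, so (5) bounds the operator norm of $\operatorname{Cov}(K/\mu)$ by $O(1/\kappa)$. For large $N$, every vocabulary is therefore calm. By (3) and Lemma 3,
$$\partial_t\Psi\ge\langle\xi(r)-\xi(y)\rangle+\gamma n-o(n).$$

Expand each difference of products telescopically. Every term has the form $\langle(r_v-y_v)z\rangle$ with $z\in\mathcal S$. It is at least $-\kappa-1/L$, because $\mathcal Z$ contains a net. The terms have total weight at most $(D+1)n$. So $\partial_t\Psi>0$ at the minimum for a suitable $\gamma=o(1)$, and the minimum lies at $t=0$. Evaluating $\Psi$ at $t=1$ and $\mu\equiv\kappa$ gives $C\ge J(y)-o(n)$.

**Upper bound.** Fix $\rho_0>0$, on which the errors may depend. For $\rho\in[\rho_0,1]$ and $U\subseteq V$, form a system $S(U)$ as follows:

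- switch off the variables outside $U$;
- multiply each template rate by $\rho^{1-k_e}$;
- add a bath whose rates are independent, with density proportional to $\sin^2(\pi\mu/\kappa)$ on $[\kappa,2\kappa]$.

Let $C(U)$ be its cost given the bath rates. Let $g(\rho)=\mathbf E\,C(U)$, where $\mathbf E$ averages over the bath rates and over a set $U$ containing each variable independently with probability $\rho$.

Then $g(1)=C+o(n)$. Also $g(\rho_0)=O(\rho_0n)+o(n)$, since a cost is at most $\beta$ times the total rate of nontrivial constraints. Differentiation gives
$$g'(\rho)=\sum_v\mathbf E\,[C(U+v)-C(U-v)]-\sum_e(k_e-1)\lambda_e\rho^{-k_e}\,\mathbf E\Big\langle\mathbb E_T\prod_jR_{A_j}\Big\rangle.\tag{6}$$

*Calmness.* Let $\partial=\operatorname{av}_{v\in A}\partial/\partial\mu_{v,z}$. We have $|\partial C|\le1/\theta$, and the bath density has finite Fisher information. Integration by parts shows that $\partial^2C$ has mean $O_L(N^{-1/2})$ over the bath rates. By (5), each given vocabulary is calm in $S(U)$ with probability $1-O_L(N^{-1/2})$, whatever $U$ is. The errors below are measured in $\mathbf E$-mean.

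*Stability.* Extend $S(U-v)$ by a fresh variable, Poisson constraints of bounded total rate, and possibly one extra request. Let $M$ be the number of new constraints, and $\bar M$ its mean before tilting. The nested averages of their total log-factor are bounded by $\beta(M+\bar M)$.

A tree with at most $h$ leaves has fewer than $2h$ unbranched runs. By (N3), the new law of the old chain on this tree has density at most $\mathbb Ee^{4h\beta(M+\bar M)}$ with respect to the old law. This is bounded for fixed $h$ and $\rho_0$. Larger trees have total weight at most $c^h/\theta$. So Lemma 3 gives
$$\langle\mathbb E^{\rm new}_T|R_A-r_A|\rangle=o(1),\tag{7}$$
where $R_A$ and $r_A$ are those of $S(U-v)$. The system $S(U+v)$ is such an extension. Hence switching one variable changes each $r_A$ by $o(1)$.

*Adding a variable.* Put $x_A=r_A/\rho$ and
$$\omega_v=\omega_v^0+\sum_{e,j:\,v\in A_j}\frac{\lambda_e}{|A_j|}\prod_{j'\ne j}x_{A_{j'}},\qquad y_v=y[\omega_v].$$
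These quantities also change by $o(1)$ when one variable is switched.

In $S(U+v)$, discard the bath requests on $v$ and the clauses containing $v$ twice. Their total rate is $o(1)$. Then interpolate linearly from the clauses of template $e$ with $v$ in position $j$ to requests on $v$ with the same rate and source $\prod_{j'\ne j}r_{A_{j'}}$. Do this for all $e,j$ together.

By (3) and (7), the cost changes by $o(1)$, with or without an extra request on $v$. At the end, $v$ is independent of the rest of the system. Using (4), we obtain
$$C(U+v)-C(U-v)=\psi(\omega_v)+o(1),\qquad \mathbf 1_{v\in U}\langle|r_v-y_v|\rangle=o(1).$$

*Summing.* Put $\bar y_A=\operatorname{av}_{v\in A}y_v$. Since $r_v=0$ outside $U$,
$$\mathbf E\langle(x_A-\bar y_A)^2\rangle=\operatorname{av}_{v\in A}\mathbf E\big[(\mathbf 1_{v\in U}/\rho-1)\langle y_v(x_A-\bar y_A)\rangle\big]+o(1).$$
This is $o(1)$, because the inner bracket can be evaluated at $U-v$, which is independent of $\mathbf 1_{v\in U}$. We may therefore replace $x_A$ by $\bar y_A$, and (6) becomes
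$$g'(\rho)=\mathbf E\Big[\langle\xi(y)\rangle-\sum_v\big(\langle y_v\omega_v\rangle-\psi(\omega_v)\big)\Big]+o(n).$$
By (3), $y_v$ is the gradient of the convex function $\psi$ at $\omega_v$. Each summand thus equals $\psi^*(y_v)$, and $g'\le H+o(n)$. Integrate, and let $\rho_0\to0$. □

### 3.3 Supporting Lemmas

**Lemma 1** *The function $\psi$ is convex.*

Proof: At level $l$, let $P,Q$ be the multisets of requests on the two literals, with the histories of their sources. Call a symmetric function $G(P,Q)\ge0$ *positive* if all matrices
$$\big(G(P_i+Q_j,\ Q_i+P_j)\big)_{i,j}$$
are positive semidefinite. Sums, products and pointwise limits preserve positivity. So does averaging a bounded positive function over the last step of each source, because the requests indexed by $i$ and by $j$ are averaged independently.

Suppose $a(P)>0$ is a product over the requests in $P$, and $\phi$ is a nonnegative, homogeneous, positive semidefinite kernel on $(0,\infty)$. Then $\phi(a(P),a(Q))$ is positive, as one sees by factoring $a(Q_i)a(Q_j)$ out of both arguments. This applies to $(x+x')^{-p}$ for $p>0$, and to $x^p+x'^p-(x+x')^p$ for $0<p<1$. Indeed, these are positive multiples of
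$$\int_0^\infty e^{-tx}e^{-tx'}t^{p-1}dt\quad\text{and}\quad\int_0^\infty(1-e^{-tx})(1-e^{-tx'})t^{-p-1}dt .$$

Since $m_L=1$, we may average over the truth value first. Let $Y_l$ be the resulting nested values in the untilted chain. We claim that
$$(2e^{Y_l})^{m_l}=a_l(P)+a_l(Q)-G_l(P,Q),$$
with $a_l\le1$ a product as above and $G_l$ positive. This holds at level $L$ with $G_L=0$.

Averaging over a step preserves this form. Write the result as $x+x'-G$. For $p=m_{l-1}/m_l$,
$$(x+x'-G)^p=x^p+x'^p-\big[x^p+x'^p-(x+x')^p\big]-\sum_{d\ge1}\Big|\binom pd\Big|\,G^d(x+x')^{p-d}.$$
Every subtracted term is positive, which proves the claim.

The signs are uniform, so $P$ and $Q$ are independent Poisson processes with the same intensity. Hence
$$2^\theta e^{-\theta\psi(\omega)}=2e^{-\ell(\omega)}-\Gamma(\omega),$$
where $\ell$ is linear and $\Gamma=\mathbb EG_1$. Poisson superposition and the Cauchy–Schwarz inequality give $\Gamma(\omega+\omega')^2\le\Gamma(2\omega)\Gamma(2\omega')$. So $e^\ell\Gamma$ is log-convex, and therefore convex. It follows that $\theta\psi=\theta\log2+\ell-\log(2-e^\ell\Gamma)$ is convex. □

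The next lemma concerns any chain and any random vector $X\in[0,1]^I$, with $I$ finite. Products of vectors are coordinatewise, and $\|W\|^2=\mathbb E\operatorname{av}_iW_i^2$.

For a path $T$, put $W^T=X$. Otherwise, let $b$ be the first branching level of $T$. Let $T_1,\dots,T_d$ be the subtrees there, each completed by the stem to the root, and put $W^T=\prod_j\mathbb E_bW^{T_j}$. Thus $W^T$ is the expectation of $X^T$ given the stem.

For $M\le L$, let $b^-$ be the largest point of the grid $\{\lfloor jL/M\rfloor:0\le j\le M\}$ strictly below $b$. Define $\widetilde W^T$ by the same recursion with $b^-$ in place of $b$.

Finally, let $q(T)$ count the branching vertices, and put $\Sigma_hf=\sum_{|T|\le h}L^{-q(T)}f(T)$. A tree is specified by its shape and its branching levels, so $\Sigma_h1=O_h(1)$. The binomial weights show that, for $|T|\le h$, the ratio $w(T)/L^{-q(T)}$ lies between two positive constants independent of $L$.

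**Lemma 2** *We have $\Sigma_h\|W^T-\widetilde W^T\|=O_h(M^{-1/2})$. Moreover, $\mathcal S$ has $\varepsilon$-nets of size bounded independently of $L$.*

Proof: The recursions give
$$\|W^T-\widetilde W^T\|\le\sum_j\Big(\|(\mathbb E_b-\mathbb E_{b^-})W^{T_j}\|+\|W^{T_j}-\widetilde W^{T_j}\|\Big).$$
For fixed $T_j$, orthogonality of martingale increments gives
$$L^{-1}\sum_b\|(\mathbb E_b-\mathbb E_{b^-})W^{T_j}\|^2\le2/M.$$
Since $q(T)=1+\sum_jq(T_j)$, the first claim follows by Cauchy–Schwarz and induction on $h$.

The vector $\widetilde W^T$ depends only on the shape and the rounded levels of $T$. For $|T|\le h$ there are $O_{h,M}(1)$ possibilities. Applying the first claim with $X=z$ approximates every source by a $[0,1]$-valued function of these data. This gives the second claim. □

**Lemma 3** *In any system with a bath, every calm set $A$ satisfies $\langle\mathbb E_T|R_A-r_A|\rangle\le\varepsilon_L$, where $\varepsilon_L$ depends only on $L,\beta,\theta$ and tends to zero as $L\to\infty$.*

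Proof: Let $I$ be the set of literals of $A$, and put $p=L^{-1/6}$. A source is *silent until $b$* if its first $b$ steps are deterministic.

For each $1\le b\le L$, take a finite $1/L$-net of the sources silent until $b$. Multiply each by an independent Bernoulli$(p)$ bit revealed at step $b+1$, or by the number $p$ if $b=L$. The *test sources* are these thinned sources, and their products with an independent fair bit revealed at any one step.

**Step 1: requests do not interact.** Take a test source, and add one request with log-factor $g$ on a uniform literal of $I$. Write $\mathbb E^+$ for the enlarged system. For a function $f\in[0,1]$ of step 1, the Mecke formula gives
$$\mathbb E[\bar Kf]=e^{\theta\Delta_0g}\,\mathbb E^+f.$$
In particular $\mathbb E\bar K=e^{\theta\Delta_0g}\ge e^{-\beta}$. For two independent such requests, it gives $\mathbb E\bar K^2=e^{\theta\Delta_0(g+g')}+O(1/L)$. By calmness,
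$$\mathbb E^+f-\mathbb Ef=O(1/L),\qquad\Delta_0(g+g')-2\Delta_0g=O(1/L).\tag{8}$$

Now let $g_i,g'_j$ be log-factors on the literals $i,j$, with independent copies of a thinned source silent until $b$. We claim that, for $1\le a\le b$,
$$\mathbb E\operatorname{av}_{i,j}\big|\Delta_a(g_i+g'_j)-\Delta_ag_i-\Delta_ag'_j\big|=O(L^{-1/2}).\tag{9}$$
This is trivial for $a=L$. Otherwise put $x=\Delta_ag_i$ and
$$u_0=e^{m_{a+1}\Delta_ag'_j},\qquad u_1=e^{m_{a+1}(\Delta_a(g_i+g'_j)-x)},\qquad\pi_m=\frac{e^{mx}}{1+e^{mx}}.$$
Apply (8) to $f=\mathbb E_1\operatorname{av}_je^{2m_{a+1}\Delta_ag'_j}$, recomputed in the enlarged system. The added request is $g_i$ switched by a fair bit. We compare two timings.

- If the bit is revealed at step $a$, then $\mathbb E^+f$ is the mean of $(1-\pi_m)u_0^2+\pi_mu_1^2$, with $m=m_a$.
- If it is revealed at step $a+1$, then $\mathbb E^+f$ is the mean of $((1-\pi_m)u_0+\pi_mu_1)^2$, with $m=m_{a+1}$.

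In each case, the law of $i$ and of the first $a$ old steps is tilted by $m^{-1}\log((1+e^{mx})/2)$. By (N1) and (N3), the two densities are bounded below and differ by $O(1/L)$. Subtracting gives $\mathbb E\operatorname{av}_{i,j}\pi_m(1-\pi_m)(u_1-u_0)^2=O(1/L)$, and (9) follows.

**Step 2: small covariances.** View conditional covariances as operators on $L^2(I)$ with the uniform probability measure. Define a seminorm by
$$[W]^2=\max\Big\{\operatorname{Var}(\operatorname{av}_iW_i),\ \max_{a\ge1}\mathbb E\|\operatorname{Cov}_aW\|_{\rm op}\Big\}.$$
It satisfies $[W]\le\|W\|$. Put $\nu_b(T)=w_b(T)c^{|T|}$. For $z$ silent until $b$, put
$$\Lambda_i=\sum_{T\in\mathcal T_b}\nu_b(T)\,z(T)\,\mathbb E_bW_i^T.$$
We show that $[\Lambda]=o(1)$, uniformly in $b$ and $z$. It suffices to take $z$ in the net. By (2), its thinned request has $\Delta_bg_i=m_{b+1}^{-1}\log(1-p\Lambda_i)$.

Write $d_l=\mathbb E_l-\mathbb E_{l-1}$. For $Z=O(p)$ we have, uniformly in $L$,
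$$\Delta_aZ=\mathbb E_aZ+\tfrac12\sum_{l>a}m_l\mathbb E_a(d_lZ)^2+O(p^3).\tag{10}$$
To see this, let $B$ be the sum over $l>a$ of the nonnegative terms
$$\Delta_{l-1}Z-\mathbb E_{l-1}\Delta_lZ=\tfrac12m_l(1+O(p))\operatorname{Var}_{l-1}\Delta_lZ.$$
Each tail of this sum has conditional mean $\Delta_lZ-\mathbb E_lZ\le\log\mathbb E_le^Z-\mathbb E_lZ=O(p^2)$. Hence $\mathbb E_aB^2=O(p^4)$. As $\Delta_lZ-\mathbb E_{l-1}\Delta_lZ=d_l(Z+B)$, we obtain (10).

For $1\le a<b$, combine (9) at levels $a$ and $b$ with (10). This gives
$$\mathbb E\operatorname{av}_{i,j}|Q_{ij}|=O(L^{-1/2}p^{-2}+p)=o(1),\qquad Q_{ij}=\sum_{l>a}m_l\mathbb E_a[d_l\Lambda_i\,d_l\Lambda_j].$$
Now $Q\succeq\theta\operatorname{Cov}_a\Lambda$. Also $|Q_{ij}|\le1$, so $\|Q\|_{\rm op}^2\le\operatorname{av}_{i,j}|Q_{ij}|$. This bounds the conditional covariances.

For $a=0$, draw $i,j$ at step 1 and use (8) at level 0. The same computation bounds $\sum_lm_l\mathbb E(d_l\operatorname{av}_i\Lambda_i)^2$, and hence $\operatorname{Var}(\operatorname{av}_i\Lambda_i)$. Thus $[\Lambda]=o(1)$.

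**Step 3: individual trees.** The vector $\Theta_i=(\mathbb E_bW_i^T)_T$ lies in the unit ball of $\ell^2(\nu_b)$. Each of its values is the function of a source silent until $b$, namely the conditional future of the chain with variable $X_i$.

Let $\Theta'$ be an independent copy of $\Theta_i$, with $i$ uniform. The operator $\mathbb E\,\Theta'\otimes\Theta'$ has trace at most 1. If $f$ is a unit eigenvector with eigenvalue $\tau\ge\gamma$, then
$$(\Theta_i,f)=\tau^{-1}\mathbb E'\big[(\Theta',f)(\Theta_i,\Theta')\big].$$
By Step 2 this vector has seminorm $o(1)/\gamma$. An orthonormal eigenbasis contains at most $1/\gamma$ such vectors.

By Lemma 2, $\Theta'$ is within mean square $\varepsilon$ of a subspace whose dimension $d(\varepsilon)$ does not depend on $L$. So the eigenvalues below $\gamma$ sum to at most $d(\varepsilon)\gamma+\varepsilon$. Therefore
$$\sum_T\nu_b(T)[\mathbb E_bW^T]\le o(1)/\gamma^2+(d(\varepsilon)\gamma+\varepsilon)^{1/2}.$$
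As $\varepsilon$ and $\gamma$ are arbitrary, the left side is $o(1)$, uniformly in $b$.

The case $b=L$ handles the path. For a tree first branching at level $b$, we have $[W^T]\le[\mathbb E_{b^-}W^T]+\|W^T-\widetilde W^T\|$, and the first term vanishes if $b^-=0$. Summing gives $\Sigma_h[W^T]\le M\cdot o(1)+O_h(M^{-1/2})$. Hence $\Sigma_h[W^T]=o(1)$ for every fixed $h$.

**Step 4: conclusion.** Expose the chain on $T$ one maximal unbranched run at a time, parents first. Consider a run starting at level $a$, and let $S$ be the tree spanned by the root and the leaves descending from that run. The corresponding martingale increment of $R_A$ is
$$\operatorname{av}_iu_i(W_i^S-\mathbb E_aW_i^S),$$
where $u\in[0,1]^I$ is already known, and $u\equiv1$ for the first run. Its variance is at most $[W^S]^2$.

For a given $S$, the trees with at most $h$ leaves that produce it have total weight $O_h(L^{-q(S)})$. So $\Sigma_h\mathbb E_T|R_A-r_A|=o(1)$. Larger trees contribute at most $c^h/\theta$ to $\langle\cdot\rangle$. □

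## 4. Distributed Estimation Algorithm

Theorem 2 leaves a global maximization over one source per variable, with an objective that is not evidently concave. We now show that it can be replaced by a linear program, and then solve that program by exchanging messages.

### 4.1 Exactness of the Relaxation

Give each variable a finitely supported distribution $p_v$ on $\{y\in\mathcal S:\psi^*(y)<\infty\}$. Give each scope $s$ a coupling $p_s$ of $p_{v_1},\dots,p_{v_\ell}$. Let $H^{\rm rel}$ be the supremum of
$$\operatorname{val}(p)=\sum_s\lambda(s)\,\mathbb E_{p_s}\Big\langle\prod_jy_j\Big\rangle+\sum_v\mathbb E_{p_v}\big[\langle y\omega_v^0\rangle-\psi^*(y)\big].$$

**Proposition 1** *For $(k,D,N)$-networks with $\omega^0=0$, we have $H\le H^{\rm rel}\le H+o(n)$.*

Proof: Point masses give the first inequality. For the second, fix a small $\varepsilon$ and an $\varepsilon$-net $\mathcal Z_0$ of $\mathcal S$ whose size is bounded independently of $L$. Put requests of rate $\kappa_0=\varepsilon/|\mathcal Z_0|$ on every variable, for every $z\in\mathcal Z_0$. This changes $H$ and $H^{\rm rel}$ by $O(\varepsilon n)$. We keep these requests throughout the proof.

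Choose $p$ with $\operatorname{val}(p)\ge H^{\rm rel}-n/L$ and with all $p_v$ rational.

**A larger network.** Replace each $v$ by $M$ clones, each carrying the same requests. Split them into blocks $B(v,y,y')$ of size $Mp_v(y)p_v(y')$. Choose $M$ so that all nonzero sizes are integers at least $N$. For each scope $s$ and each pair of tuples $\vec y,\vec y\,'$ in the support of $p_s$, use the template
$$\big(B(v_j,y_j,y'_j)\big)_j\quad\text{with rate}\quad M\lambda(s)\,p_s(\vec y)\,p_s(\vec y\,').$$
A clone has the same load as its original, so Theorem 2 applies to this network.

Consider any assignment of sources to the clones. Its empirical laws at each $v$, and its laws on a random clause over each $s$, form a feasible point of the original relaxation. Thus the new supremum of $J$ is at most $MH^{\rm rel}$.

On the other hand, each clone $u$ has two labels $y_u,y'_u$. Both assignments $y$ and $y'$ have value $M\operatorname{val}(p)$. Both are therefore within $o(Mn)$ of the cost.

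**The two assignments are close.** Put $\tau=\varepsilon\kappa_0/|\mathcal Z_0|$ and $h_{u,z}=\tau\operatorname{sign}\langle(y_u-y'_u)z\rangle$. Let $C(h)$ be the cost with request rates $\kappa_0+h_{u,z}$. Use the lower bound of Theorem 2 with $y$ at $h$ and with $y'$ at $-h$, and its upper bound at 0. This gives
$$C(h)+C(-h)-2C(0)\ge\tau\sum_{u,z}|\langle(y_u-y'_u)z\rangle|-o(Mn).$$
Formula (5) holds for these rates too. It bounds the left side by $2\sum h_{u,z}^2/(\theta\kappa_0)\le2\varepsilon\tau Mn/\theta$.

Approximating $y_u$ and $y'_u$ by elements of the net gives
$$\langle(y_u-y'_u)^2\rangle\le2\max_{z\in\mathcal Z_0}|\langle(y_u-y'_u)z\rangle|+2\varepsilon.$$
Since $\tau$ is bounded below independently of $L$, we conclude that
$$\sum_v\mathbb E_{p_v\otimes p_v}\langle(y-y')^2\rangle=O(\varepsilon n)+o(n).$$

**Rounding.** Replace each $p_v$ by its mean, which is a source. The $\psi^*$ terms do not increase, because $\psi^*$ is convex. By the last estimate and the load bound, the other terms change by $O(\sqrt\varepsilon\,n)+o(n)$. Let $\varepsilon\to0$. □

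### 4.2 Message-based Algorithm

Take $\omega^0=0$, and fix $L$ and an accuracy $\eta$. Partition $\{\psi^*<\infty\}$ into finitely many cells of diameter at most $\eta$. In each cell choose a source minimizing $\psi^*$ to within $\eta$. The resulting set $\mathcal Y$ does not depend on the network. Restricting the relaxation to $\mathcal Y$ loses $O(\eta n)$.

Each position $j$ of each scope $s$ stores a message $g_{s,j}:\mathcal Y\to[-1/\theta,1/\theta]$. Define
$$f_v(y)=\sum_{s,j:\,v_j=v}\lambda(s)g_{s,j}(y)-\psi^*(y),\qquad f_s(\vec y)=\Big\langle\prod_jy_j\Big\rangle-\sum_jg_{s,j}(y_j).$$
For a small $\gamma>0$, write $\operatorname{smax}f=\gamma\log\sum e^{f/\gamma}$.

**Algorithm 1:** Evaluation of the relaxation in $t$ rounds

1. Set all messages to zero, and repeat steps 2 to 4 for $t$ rounds.
2. Compute the distributions $p_v\propto e^{f_v/\gamma}$ and $p_s\propto e^{f_s/\gamma}$. Let $p_{s,j}$ be the $j$th marginal of $p_s$.
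3. Each $v$ records $\operatorname{smax}f_v+\sum_{s:\,v_1=v}\lambda(s)\operatorname{smax}f_s$.
4. Replace $g_{s,j}$ by $g_{s,j}-(p_{v_j}-p_{s,j})/\sqrt t$, truncated to $[-1/\theta,1/\theta]$.
5. After the last round, each $v$ returns the average $\operatorname{out}(v)$ of its records.

**Proposition 2** *There are $\gamma$ and $t$, independent of the $(k,D,N)$-network, such that $\sum_v\operatorname{out}(v)=H^{\rm rel}+O(\eta n)$.*

Proof: The records of one round sum to the convex function
$$G(g)=\sum_v\operatorname{smax}f_v+\sum_s\lambda(s)\operatorname{smax}f_s.$$
Replacing $\operatorname{smax}$ by $\max$ changes $G$ by $O(\gamma n\log|\mathcal Y|)$. After this replacement, the minimax theorem identifies $\min G$ with the maximum of
$$\operatorname{val}(p)-\theta^{-1}\sum_{s,j}\lambda(s)\|p_{s,j}-p_{v_j}\|_1$$
over distributions with no marginal constraints. Maximal couplings repair the marginals at a loss no greater than the penalty. So this maximum is the value of the relaxation on $\mathcal Y$.

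Step 4 is projected gradient descent on $G$ for the squared norm $\sum_{s,j}\lambda(s)\|g_{s,j}\|_2^2$. In this norm, gradients have square at most $2Dn$, and feasible points have square at most $|\mathcal Y|Dn/\theta^2$. Telescoping the squared distance to a minimizer shows that the average of $G$ over the rounds exceeds its minimum by $O(|\mathcal Y|n/\sqrt t)$. □

Algorithm 1 uses the rates $\lambda(s)$. The last step removes the need to know them.

Proof of Theorem 1: Choose $\beta$ and then $\theta$ using (1). Choose $L$ and then $N$ using Theorem 2 and Proposition 1. Finally apply Proposition 2. We obtain, for all $(k,D,N)$-networks,
$$\Big|\mathbb E\,\mathrm{opt}(\Phi)-\beta^{-1}\sum_v\operatorname{out}(v)\Big|\le\varepsilon n/2.$$

For a tree pattern $F$ with a root class, let $t_F(v)$ be the sum, over maps from classes to $V$ that send the root to $v$, of the product of the rates of the slots. The load bound makes $t_F$ uniformly bounded. The Mecke formula gives $\sum_vt_F(v)=\mathbb E\,\#F(\Phi)$.

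Let $\mathcal A$ be the closure of the linear span of the $t_F$, under uniform convergence over all networks and variables. Gluing roots shows that $\mathcal A$ is an algebra. By the Weierstrass theorem, it is closed under continuous functions of finitely many members.

For a fixed length $\ell$ and position $j$, it is also closed under the operation
$$v\mapsto\sum_{s=(v_1,\dots,v_\ell):\,v_j=v}\lambda(s)\,\phi\big(f(v_1),\dots,f(v_\ell)\big),$$
where $f$ is a finite vector of members of $\mathcal A$ and $\phi$ is continuous. Indeed, for a monomial in the $t_F$ this operation attaches rooted patterns to a new slot, and the load bound controls approximation errors.

Each message $g_{s,j}$ is a fixed continuous function of the earlier distributions $p_{v_1},\dots,p_{v_\ell}$. By induction on the rounds, every $p_v(y)$ belongs to $\mathcal A$, and so does $\operatorname{out}(v)$. Approximating $\operatorname{out}/\beta$ within $\varepsilon/2$ by a finite sum $\sum a_Ft_F$ proves the first assertion.

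The Poisson Poincaré inequality gives $\operatorname{Var}\mathrm{opt}(\Phi)\le Dn$. In the second moment of $\#F$, pairs of occurrences with no common clause contribute exactly $(\mathbb E\,\#F)^2$. The other pairs form finitely many connected configurations. Placing their slots one at a time shows that each has expected count $O_F(n)$. Chebyshev's inequality gives the second assertion. □

## 5. Application to Equally Loaded Networks

Let $\ell\alpha_\ell(v)$ be the expected number of occurrences of $v$ in clauses of length $\ell$. Put $\alpha(v)=(\alpha_2(v),\dots,\alpha_k(v))$ and $\bar\alpha=\operatorname{av}_v\alpha(v)$.

The *uniform formula* with densities $\alpha$ has the single vocabulary $V$ and rates $\alpha_\ell n$. For this formula, $\mathbb E\,\#F/n$ does not depend on $n$. By Theorem 1, $\mathbb E\,\mathrm{opt}/n$ has a limit, which we denote by $\mathfrak e(\alpha)$.

**Theorem 3** *For all $k$, $D$ and $\varepsilon>0$ there is $N$ such that every $(k,D,N)$-network satisfies*
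$$\mathfrak e(\bar\alpha)-\varepsilon\le\frac1n\mathbb E\,\mathrm{opt}(\Phi)\le\operatorname{av}_v\mathfrak e(\alpha(v))+\varepsilon .$$

Proof: Put $h(\alpha)=\sup_{y\in\mathcal S}\big(\sum_\ell\alpha_\ell\langle y^\ell\rangle-\psi^*(y)\big)$. Constant assignments give $H\ge nh(\bar\alpha)$. The inequality $\prod_jy_{v_j}\le\ell^{-1}\sum_jy_{v_j}^\ell$ gives $H\le\sum_vh(\alpha(v))$.

The two bounds coincide for a uniform formula. By (1) and Theorem 2, suitable parameters make $h/\beta$ uniformly close to $\mathfrak e$ on densities of load at most $D$. They also make $H/(\beta n)$ close to $\mathbb E\,\mathrm{opt}/n$. □

If all variables have the same densities $\alpha$, the inconsistency per variable therefore tends to $\mathfrak e(\alpha)$ as $N\to\infty$, whatever the network. In the example of Section 2.3, with equal rates on all peers and on all edges, a ring, an expander and a bipartite graph of the same regular degree give the same limit. Unequal loads cannot lower it.

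For clauses of a single length $k\ge3$, the function $\mathfrak e$ vanishes exactly up to the satisfiability threshold $\alpha_k^{\rm sat}$ (Panchenko, 2026a, Section 1.1). So every sequence of equally loaded $k$-SAT networks of fixed density $\alpha$, with $N\to\infty$, satisfies
$$\mathrm{opt}(\Phi)/n\to0\ \text{in probability}\iff\alpha\le\alpha_k^{\rm sat}.$$
For $k=3$ this threshold is $4.26678\ldots$ (Achlioptas & Vorobyev, 2026).

## 6. Related Work

### 6.1 Related Work on Random Formulas

For uniform random $k$-SAT, Bayati, Gamarnik, and Tetali (2013) proved that $\mathrm{opt}/n$ converges. Carenini (2026) proved that the satisfiability threshold exists, and Achlioptas and Vorobyev (2026) determined it. We borrow the word "request" from the latter. Hassani, Macris, and Urbanke (2011) showed by interpolation that spatially coupled chains have the same limiting optimum as uniform formulas. Such comparisons need an error term of known sign, which a general network does not provide.

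The Mézard–Parisi formula for the uniform model was proved by Panchenko and by OpenAI (see Panchenko, 2026a). Lemma 3 plays the role of the concentration of multi-overlaps in that line of work. Hierarchical perturbations and martingale estimates for moving branching levels are also used there (see Panchenko, 2026b).

### 6.2 Related Work on Non-convex Models and Local Algorithms

Bates and Sohn (2025) compared balanced multi-species Gaussian spin glasses with one-species models. Chen, Issa, and Mourrat (2026) solved the Gaussian models with finitely many species and centered Ising spins, and obtained the corresponding equality. Theorem 2 has the form of their Hopf formula, and follows the same plan of combining convexity for one variable with two general bounds. Its minimum argument comes from Mourrat (2021), and its upper bound adapts the scheme of Aizenman, Sims, and Starr (2003). In our setting the interactions are sparse and the variables need not fall into exchangeable classes. Uniformity over networks is what makes Proposition 1 possible.

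Realizing relaxed solutions on covers is an idea from coding theory (Vontobel & Koetter, 2005). Algorithm 1 is a form of dual decomposition (Komodakis, Paragios, & Tziritas, 2007), and Yoshida (2011) uses local solutions of linear programs to approximate constraint problems. The algebra of rooted tree densities appears in the work of Grebík and Rocha (2022). To our knowledge, the exactness of the relaxation and the resulting locality theorem are new.

## 7. Conclusion

For independent, randomly signed clauses of bounded length and load over large vocabularies, local counts determine the global inconsistency to within $\varepsilon n$, on every network. The estimator gives a value and does not find the clauses to delete.

Three questions remain. Can the radius and the vocabulary size be bounded by practical functions of $\varepsilon$? Does locality persist for vocabularies of fixed size? What replaces Lemma 1 for the asymmetric signs produced by real taxonomies?
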